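\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\gs}{g_{\text{s}}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CY}{\mathcal{Y}}
\newcommand{\CZ}{\mathcal{Z}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\gE}{\gamma_{\text{E}}}

\title{All Mixed Instantons of One-Cut Matrix Models\\ by Continuation in $\beta$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

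\begin{abstract}
Mari\~no, Schiappa and Schwick proposed that the resonant sectors of a hermitian matrix model are integrals over $\ell$ tunneled eigenvalues and $m$ anti-eigenvalues, and computed the first orders of the mixed integrals $(1|1)$ and $(2|1)$. We show that the principal value used there diverges at $(2|2)$. We define the integrals instead by continuation from $\beta$-ensembles with small $\beta$, where they converge, and subtract a constant from the free energy at rational $\beta$. With this definition we evaluate all of them, as formal series to all orders in the string coupling, for one-cut models with any number of nondegenerate saddles and for every $\beta>0$. Each is an explicit universal differential operator applied to the ordinary multi-instanton amplitude, continued to instanton number $\ell-m/\beta$. In the hermitian case the integrals sum to a discrete Fourier transform. For polynomial potentials with simple critical points, and cuts grown from one of these points, we prove that this sum solves the string equations.
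\end{abstract}

\tableofcontents

\section{Introduction and Summary}

The $1/N$ expansion of a matrix model diverges, and its best understood nonperturbative corrections come from eigenvalues which leave the cut for a saddle of the effective potential \cite{d91,msw07,msw08}. The string equations require more than this. In their transseries solutions every instanton action $A$ is accompanied by $-A$, so that the sectors fill a lattice, with weights $\exp(-(\ell-m)A/\gs)$ and with logarithms of the string coupling $\gs$ in its interior \cite{gikm10,asv11}. Tunneling eigenvalues only account for the edge $m=0$.

Mari\~no, Schiappa and Schwick \cite{mss22} proposed that the rest of the lattice is due to \emph{anti-eigenvalues}. They wrote down an integral $\CZ^{(\ell|m)}$ over $\ell$ eigenvalues and $m$ anti-eigenvalues, and argued that it is a linear combination of the transseries sectors $(\ell-j,m-j)$, with constant coefficients built from Stokes data. They computed the edge sectors at leading order, the $(1|1)$ integral through order $\gs$ and the $(2|1)$ integral through order $\sqrt{\gs}$. The results matched the string equations of the cubic and quartic models, and the Painlev\'e~I Stokes data of \cite{bssv22}. For other sectors they outlined an algorithm. Further mixed integrals, involving several saddles, were computed at low orders in \cite{sst23}.

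Much has since been learned about the transseries side of this relation. Discrete Fourier transforms in the filling fractions were familiar from multi-cut models \cite{bde00,em08} and from isomonodromic tau functions \cite{blmst16,i19,eg19}. Formulae for their Stokes automorphisms were derived, under resurgence assumptions, in \cite{im23} and, in the refined case, in \cite{amp23}. The work closest to ours is that of Kager, Rodrigues, Schiappa, Schwick and Tamarin \cite{krsst-l}. They proposed that the full resonant transseries of any hermitian one-matrix model is such a transform, and interpreted anti-eigenvalues in terms of fractional tunneling. Their evidence is a tunneling argument, explicit transseries in several models, and numerical tests. The sequel \cite{krsst-g} adds complete Stokes data to the proposal.\footnote{We have only seen summaries of \cite{krsst-g} and have not compared formulae with it. We claim no priority for the Fourier form of the hermitian transseries, nor for the values of its Stokes data.}

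In this paper we evaluate the integrals themselves. They first need a definition, because their principal value diverges at $(2|2)$. We use the $\beta$-ensemble, where an anti-eigenvalue has charge $-1/\beta$ and the hermitian model is $\beta=1$. For small $\beta$ the saddle-point integrals converge on the contours of \cite{mss22}. Their continuation in $\beta$ has poles at rational values, which are removed by an additive constant in the free energy. For a hermitian model with one nondegenerate saddle the outcome is
\begin{equation}\label{eq:main}
\CZ^{(\ell|m)}=\frac{D(D+1)\cdots(D+m-1)}{m!}\,\CZ(\nu)\Big|_{\nu=\ell-m},\qquad D=\frac{1}{2\pi\rmi}\frac{\partial}{\partial\nu},
\end{equation}
for all $\ell,m\ge0$ and to all orders in $\gs$. Here $\CZ(\nu)$ is the ordinary $\nu$-instanton amplitude, continued to complex $\nu$. We obtain such formulae for any number of nondegenerate saddles and for every $\beta>0$, including the orthogonal and symplectic ensembles. At $\beta=1$ we deduce that each integral is a resonant sum of transseries sectors, as predicted in \cite{mss22}, with explicit coefficients which do not depend on the potential. For polynomial potentials with simple critical points, and cuts grown from one of them, we prove that this transseries solves the string equations.

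The results concern formal expansions in $\gs$. We do not prove Borel summability, so the reading of our coefficients as Borel residues still rests on the argument of \cite{mss22}. The tools have a history. Coulomb gases with charges $1$ and $-1/\beta$ are due to Dotsenko and Fateev \cite{df85}, and Gaussian versions of their integral were evaluated, on other contours, in \cite{fhv12}. The power sums we use are those of \cite{sv04}, and our loop equations are the $\beta$-deformation of the supermatrix ones \cite{de09}.

The paper is organized as follows. Section~\ref{sec:problem} exhibits the divergence, defines the integrals and states the four theorems. Section~\ref{sec:calculus} proves them, using one Gaussian integral which is computed in appendix~\ref{app:gauss}. Section~\ref{sec:examples} recovers the calculations of \cite{mss22}, including a constant which was found there numerically, and gives some further sectors. Two natural questions remain open here: degenerate saddles, and the identification of the $\beta\neq1$ amplitudes with Borel singularities.

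\section{One Obstruction and a Way Around It}\label{sec:problem}

\subsection{Tunneling Integrals at Arbitrary \texorpdfstring{$\beta$}{beta}}\label{subsec:setup}

Consider the eigenvalue integral
\begin{equation}
\frac1{N!}\int\prod_{i=1}^N\frac{\rmd\lambda_i}{2\pi}\,\prod_{i<j}|\lambda_i-\lambda_j|^{2\beta}\,\rme^{-\frac{\beta}{\gs}\sum_iV(\lambda_i)},
\end{equation}
and let $\CZ_{\text{p}}(t)$ be its perturbative expansion at fixed $t=\gs N$, around a single cut with endpoints $b_\pm$. Throughout we write $K=1/\beta$. Place particles $z_i$ outside the cut, with charge $e_i=1$ for an eigenvalue and $e_i=-K$ for an anti-eigenvalue. If $e=\sum_ie_i$, their weight is
\begin{equation}\label{eq:integrand}
\CI=\frac{\CZ_{\text{p}}(t-e\gs)}{\CZ_{\text{p}}(t)}\prod_{i<j}(z_j-z_i)^{2\beta e_ie_j}\,\rme^{-\frac\beta{\gs}\sum_ie_iV(z_i)}\Big\langle\prod_i\det(z_i-M)^{2\beta e_i}\Big\rangle_{t-e\gs}.
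\end{equation}
At $\beta=1$ this is the integrand of \cite{mss22}, divided by the perturbative partition function. Opposite charges interact through a double pole for every $\beta$.

The connected $h$-point function of $\operatorname{Tr}\log(z-M)$ is a series in $\gs$ starting at order $\gs^{h-2}$ \cite{ce06,bg11}. The cumulant expansion therefore brings \eqref{eq:integrand} to the form
\begin{align}\label{eq:form}
\CI={}&\gs^{(\beta-1)e}\prod_{i<j}(z_j-z_i)^{2\beta e_ie_j}\\
&\times\exp\Big\{-\frac{\beta}{\gs}\sum_ie_iW(z_i)+\sum_{k\ge0}\gs^k\sum_{h=1}^{k+2}\sum_{i_1,\dots,i_h}e_{i_1}\cdots e_{i_h}B_{k,h}(z_{i_1},\dots,z_{i_h})\Big\}.\nonumber
\end{align}
Here $W$ is the holomorphic effective potential, measured from the endpoint $b_+$. The first factor comes from Stirling's formula for the Gaussian part of $\CZ_{\text{p}}$.

\paragraph{Standing Assumptions:} We fix distinct saddles $x_1^\star,\dots,x_S^\star$ away from the cut, with $W'(x^\star_a)=0$, $W''(x_a^\star)\neq0$ and actions $A_a=W(x_a^\star)$. The functions $W$ and $B_{k,h}$ are holomorphic near the saddles. The first is independent of $\beta$, and the others are holomorphic in $\beta$ near the positive axis. All logarithms, including $\log(z_i-z_j)^2$ for particles at different saddles, have fixed branches, the same for both kinds of particle. Theorems~\ref{th:generic}--\ref{th:bridge} use nothing else, so they also apply to double-scaled integrands of the form \eqref{eq:form}.

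\medskip
Put $\ell_a$ eigenvalues and $m_a$ anti-eigenvalues near $x_a^\star$, and rescale them as $z=x_a^\star+\rho_aw$, with $\rho_a^2=-\gs/W''(x_a^\star)$ and a fixed value of $\log\rho_a$. We call the rescaled eigenvalues $x_i$ and the rescaled anti-eigenvalues $y_j$. At each saddle, omitting its label, introduce
\begin{gather}
p_n=\sum_{i=1}^{\ell}x_i^n-K\sum_{j=1}^my_j^n,\qquad \nu=p_0=\ell-Km,\label{eq:powersums}\\
\omega_{\ell,m}=\frac{\prod_{i<j}(x_j-x_i)^{2\beta}\prod_{i<j}(y_j-y_i)^{2K}}{\prod_{i,j}(x_i-y_j)^2}\,\rme^{\frac\beta2\sum_ix_i^2-\frac12\sum_jy_j^2}\prod_i\frac{\rmd x_i}{2\pi}\prod_j\frac{\rmd y_j}{2\pi}.\label{eq:omega}
\end{gather}
The rescaling produces $\rho$ to the power $\ell+m+\beta(\nu^2-\ell-K^2m)$, which equals
\begin{equation}
d(\nu)=\beta\nu^2+(1-\beta)\nu.
\end{equation}
Taylor expansion of \eqref{eq:form} then gives
\begin{gather}
\CI\,\prod_i\frac{\rmd z_i}{2\pi}=E(\nu)\Big(1+\sum_{k\ge1}\gs^{k/2}P_k\Big)\prod_{a=1}^S\rho_a^{d(\nu_a)}\,\omega_{\ell_a,m_a},\label{eq:local}\\
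E(\nu)=\gs^{(\beta-1)\sum_a\nu_a}\exp\Big\{-\frac\beta{\gs}\sum_a\nu_aA_a+Q(\nu)\Big\}.\nonumber
\end{gather}
Here $Q$ is a polynomial of degree at most two in $\nu=(\nu_1,\dots,\nu_S)$, with $Q(0)=0$. Each $P_k$ is a polynomial in $\nu$ and in the power sums $p_1,p_2,\dots$ of all saddles. If $p_n$ is given degree $n$, the monomials of $P_k$ have degrees of the same parity as $k$. Neither $Q$ nor $P_k$ depends on $\ell$ and $m$ in any other way.

\subsection{How Principal Values Break Down}

In \cite{mss22} the anti-eigenvalues lie on a contour $\bar\CC^\star$, which in local variables is the real axis. The eigenvalues lie on $\CC^\star+\CC_{\text{res}}$. Here $\CC^\star$ is the imaginary axis, and $\CC_{\text{res}}$ is a loop around the part of $\bar\CC^\star$ which joins the saddle to the cut, locally the negative axis. The crossing of $\CC^\star$ and $\bar\CC^\star$ is handled by a principal value.

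Let us try this for $\omega_{2,2}$ at $\beta=1$. Set $x_i=\rmi s_i$ and restrict to $|s_i|,|y_j|>\epsilon$. By Cauchy's determinant, the rational factor in \eqref{eq:omega} is
\begin{equation}
\frac1{(x_1-y_1)^2(x_2-y_2)^2}+\frac1{(x_1-y_2)^2(x_2-y_1)^2}-\frac2{\prod_{i,j}(x_i-y_j)}.
\end{equation}
The first two terms integrate to zero, since $(\rmi s-y)^{-2}$ changes sign under $(s,y)\mapsto(y,-s)$. The third gives a nonzero constant times
\begin{equation}\label{eq:pv}
\int_{|y_j|>\epsilon}\rmd y_1\rmd y_2\,\Big(\frac{f(y_1)-f(y_2)}{y_1-y_2}\Big)^2\rme^{-\frac12(y_1^2+y_2^2)},\qquad f(y)=\int_{|s|>\epsilon}\rmd s\,\frac{y\,\rme^{-s^2/2}}{y^2+s^2}.
\end{equation}
The function $f$ is real and odd. For $\epsilon<y<\frac12$, the range $y<|s|<2y$ shows that $f(y)\ge\frac25\rme^{-1/2}$. Keeping only $\epsilon<y_1,-y_2<\frac12$, we see that \eqref{eq:pv} is at least a positive multiple of $\int\rmd y_1\rmd y_2\,(y_1-y_2)^{-2}$ over that square, and this grows like $\log(1/\epsilon)$.

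Thus the principal value of the $(2|2)$ saddle integral does not exist. Combining $\CC^\star$ with $\CC_{\text{res}}$ moves the crossing to the endpoint of the cut, but there the genus expansion of the integrand is singular. Some further prescription is needed.

\subsection{How Continuation in \texorpdfstring{$\beta$}{beta} Works}

Near the saddle, $\CC^\star+\CC_{\text{res}}$ is a vertical contour passing to the left of all anti-eigenvalues. We accordingly integrate over
\begin{equation}\label{eq:cycle}
y_1<\dots<y_m,\qquad x_i=\alpha+\rmi s_i,\quad s_1<\dots<s_\ell,\quad \alpha<y_1,
\end{equation}
with $y_j,s_i,\alpha$ real and $\arg(x_j-x_i)=\pi/2$ for $i<j$. The $x$-integrals are done first. At $\beta=1$ the ordering supplies the symmetry factor $1/(\ell!\,m!)$ of \cite{mss22}.

An anti-eigenvalue moving to the left drags the eigenvalues along, but for $\ell\beta<1$ its Gaussian decay beats their growth. We \emph{define} $\CZ_\beta^{(\ell|m)}$, for $\ell,m\in\BZ_{\ge0}^S$ and $\beta\max_a\ell_a<1$, by integrating \eqref{eq:local} term by term over \eqref{eq:cycle}. For $m=0$ any $\beta>0$ is allowed, and one obtains the ordinary multi-instanton amplitudes.

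The answer involves Barnes' double gamma function $G(z;K)$, about which we need the following facts \cite{ak22}. It is entire in $z$, holomorphic in $K\notin(-\infty,0]$, and vanishes exactly at $z=-i-jK$ with $i,j\in\BZ_{\geq0}$. It satisfies $G(1;K)=1$ and
\begin{equation}\label{eq:barnes}
G(z+1;K)=\Gamma(z/K)\,G(z;K),\qquad G(z+K;K)=(2\pi)^{\frac{K-1}2}K^{\frac12-z}\,\Gamma(z)\,G(z;K).
\end{equation}
At $K=1$ it is the usual Barnes function $G(z)$. We set
\begin{gather}
\CM(\nu)=\rme^{\frac{\rmi\pi}2d(\nu)}\,K^{\frac12d(\nu)}\,\frac{G(1+\nu;K)}{\big(\sqrt{2\pi}\,\Gamma(\beta)\big)^\nu},\label{eq:M}\\
q=\rme^{2\pi\rmi K},\qquad\kappa=\frac{\rme^{\rmi\pi(K-1)}K^{K-1}}{\Gamma(K)\,\Gamma(\beta)^K},\qquad c_m=\prod_{j=1}^m\frac{\kappa}{1-q^j}.\label{eq:cm}
\end{gather}

\begin{theorem}\label{th:generic}
Under the standing assumptions there are unique polynomials $f_k(\nu)$ such that
\begin{equation}\label{eq:Znu}
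\CZ_\beta(\nu)=E(\nu)\prod_{a=1}^S\rho_a^{d(\nu_a)}\CM(\nu_a)\,\Big(1+\sum_{k\ge1}\gs^kf_k(\nu)\Big)
\end{equation}
equals $\CZ_\beta^{(\ell|0)}$ at every $\nu=\ell\in\BZ^S_{\ge0}$. For all $\ell$ and $m$, the terms of $\CZ_\beta^{(\ell|m)}$ continue meromorphically to all $\beta>0$, and
\begin{equation}\label{eq:generic}
\CZ_\beta^{(\ell|m)}=c_{m_1}\cdots c_{m_S}\,\CZ_\beta(\ell-m/\beta).
\end{equation}
\end{theorem}

For irrational $\beta$ this is finite, and it is the final answer. At $\beta_0=\bar r/r$, in lowest terms, a cluster of $r$ eigenvalues and $\bar r$ anti-eigenvalues is neutral, and poles appear. We remove them by setting
\begin{equation}\label{eq:subtract}
\CZ^{(\ell|m)}=\lim_{\beta\to\beta_0}\sum_{j\ge0}\tilde c_{j\bar r}\,\CZ_\beta^{(\ell-jr|m-j\bar r)},\qquad\tilde c_k=(-1)^kq^{\frac12k(k-1)}c_k.
\end{equation}
Amplitudes with a negative label are zero, and with several saddles there is one such sum for each. Limits and derivatives are taken term by term in \eqref{eq:Znu}, at fixed $\gs$.

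In terms of the generating function $\sum u^\ell\bar u^m\CZ_\beta^{(\ell|m)}$, the subtraction is multiplication by $\sum_j\tilde c_{j\bar r}(u^r\bar u^{\bar r})^j$. This factor is independent of $t$, $\gs$ and $V$. It only adds a constant to the free energy, an ambiguity which is already present in \cite{mss22}. The subtracted generating function has constant term one, and is therefore invertible. Hence any other constant prefactor leading to a finite limit differs from ours by a finite constant factor.

\begin{theorem}\label{th:resonant}
Under the standing assumptions the limit \eqref{eq:subtract} exists for every rational $\beta_0=\bar r/r>0$, and
\begin{equation}
\CZ^{(\ell|m)}=\prod_{a=1}^S\CP_{m_a}\Big(\frac1{2\pi\rmi}\frac\partial{\partial\nu_a}\Big)\,\CZ_{\beta_0}(\nu)\Big|_{\nu=\ell-m/\beta_0}.
\end{equation}
For an integer $m=\bar rm'+m''$ with $0\le m''<\bar r$, and with $q_0,\kappa_0$ the values of $q,\kappa$ at $\beta_0$,
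\begin{equation}\label{eq:Pm}
\CP_m(D)=\frac{\kappa_0^m}{\bar r}\sum_{k=0}^{\bar r-1}q_0^{-km}\prod_{i=0}^{m'-1}\frac{D+k+\bar ri}{\bar r(i+1)}\prod_{j=0}^{m''-1}\frac{q_0^k-q_0^j}{1-q_0^{j+1}}.
\end{equation}
In the hermitian case $\CP_m(D)=D(D+1)\cdots(D+m-1)/m!$.
\end{theorem}

The remaining two statements are for $\beta=1$, where we write $\CZ(\nu)=\CZ_1(\nu)$. Separate the Barnes functions as
\begin{equation}\label{eq:YR}
\CZ(\nu)=\CY(\nu)\prod_a\frac{G(1+\nu_a)}{(2\pi)^{\nu_a/2}},\qquad R_n(\mu)=\frac{G(1+\mu+n)}{G(1+\mu)\,\Gamma(1+\mu)^n}.
\end{equation}
For $n\ge0$ one has $R_n=\prod_{j=1}^{n-1}(\mu+j)^{n-j}$ and $R_{-n}=\mu^n\prod_{j=1}^{n-1}(\mu-j)^{n-j}$. It follows that
\begin{equation}\label{eq:transseries}
Z(\sigma,\bar\sigma)=\sum_{n\in\BZ^S}\CY(\mu+n)\prod_a\sigma_a^{n_a}R_{n_a}(\mu_a)\Big|_{\mu_a=\sigma_a\bar\sigma_a}=\sum_{\ell,m\in\BZ^S_{\geq0}}\sigma^\ell\bar\sigma^mZ^{(\ell,m)}
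\end{equation}
is a power series in $2S$ parameters. It is a resonant transseries: $Z^{(\ell,m)}$ is $\rme^{-(\ell-m)\cdot A/\gs}$ times a Laurent series in $\sqrt{\gs}$, with coefficients polynomial in $\log\gs$.

\begin{theorem}\label{th:bridge}
Under the standing assumptions, at $\beta=1$, one has the identity of power series
\begin{equation}\label{eq:zak}
\sum_{\ell,m}u^\ell\bar u^m\CZ^{(\ell|m)}=\sum_{n\in\BZ^S}u^n\,\CZ(\mu+n),\qquad\mu_a=-\frac{\log(1-u_a\bar u_a)}{2\pi\rmi}.
\end{equation}
Each integral is a resonant sum of transseries sectors,
\begin{equation}\label{eq:bridge}
\CZ^{(\ell|m)}=\sum_{0\le j_a\le\min(\ell_a,m_a)}\Big(\prod_aC^{(j_a)}_{\ell_a,m_a}\Big)\,Z^{(\ell-j,m-j)},
\end{equation}
where $C^{(j)}_{\ell,m}$ is the coefficient of $z^m$ in
\begin{equation}\label{eq:C}
\frac{G(1+\mu)}{(2\pi)^{\mu/2}}\Big(\frac{\Gamma(1+\mu)}{\sqrt{2\pi}}\Big)^{\ell-m}\mu^{m-j},\qquad\mu=-\frac{\log(1-z)}{2\pi\rmi}.
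\end{equation}
In particular, $(2\pi)^{(\ell-m)/2}C^{(j)}_{\ell,m}$ is a polynomial with rational coefficients in $1/(2\pi\rmi)$, Euler's constant $\gE$, and $\zeta(2),\dots,\zeta(j)$.
\end{theorem}

Finally, we recall the string equations \cite{biz80}. Let a dot denote $-\gs$ times the derivative with respect to the coefficient of $x$ in $V$. Given a sequence $\tau_N$, form the tridiagonal matrix $L$ with
\begin{equation}\label{eq:L}
L_{N,N+1}=1,\qquad L_{N,N}=\frac{\dot\tau_{N+1}}{\tau_{N+1}}-\frac{\dot\tau_N}{\tau_N},\qquad L_{N,N-1}=\frac{\tau_{N+1}\tau_{N-1}}{\tau_N^2}.
\end{equation}
The equations are
\begin{equation}\label{eq:string}
V'(L)_{N,N}=0,\qquad V'(L)_{N,N-1}=\gs N.
\end{equation}
In the 't~Hooft limit, $\gs N$ becomes $t$ and $\tau_{N+j}$ becomes $\tau(t+j\gs)$.

\begin{theorem}\label{th:string}
Let $\beta=1$, and let $V$ be a polynomial with simple critical points $\xi_0,\dots,\xi_S$. Take the one-cut solution which shrinks to $\xi_0$ as $t\to0$, with saddles $x^\star_a\to\xi_a$. Then $\tau=\CZ_{\mathrm{p}}\,Z(\sigma,\bar\sigma)$ solves \eqref{eq:string} to all orders in $\gs$, $\sigma$ and $\bar\sigma$. So does $\CZ_{\mathrm{p}}$ times the generating function \eqref{eq:zak}. This holds for small $t\ne0$, and along every analytic continuation of the coefficients from there.
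\end{theorem}

\section{Instanton Calculus for All Sectors}\label{sec:calculus}

\subsection{Convergence and Loop Equations}

We begin at a single saddle. The first step is to show that normalized averages only see the total charge.

\begin{lemma}\label{lem:loop}
Let $\ell\beta<1$ or $m=0$. For every polynomial $P$ in $p_1,p_2,\dots$, the integral of $P\omega_{\ell,m}$ over \eqref{eq:cycle} converges and is independent of the choice of $\alpha$. Moreover,
\begin{equation}\label{eq:average}
\int P\,\omega_{\ell,m}=M_{\ell,m}\,\BE_{\ell-Km}[P],\qquad M_{\ell,m}=\int\omega_{\ell,m}.
\end{equation}
Here $\BE_\nu$ is a linear functional, independent of $\ell$ and $m$, whose value on each monomial is a polynomial in $\nu$ and $K$. It vanishes in odd degree, and $\BE_0[P]=P(0)$.
\end{lemma}

\begin{proof}
On the integrand, $\partial_\alpha$ acts as $-\rmi\sum_i\partial_{s_i}$. This vector field is tangent to the boundary of the ordered region, so the inner integral is independent of $\alpha<y_1$. Choose $\alpha=-1-|y|$, with $|y|$ the Euclidean norm. Then $|x_i-y_j|\ge1$, and the modulus of the exponential in \eqref{eq:omega} is
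\begin{equation}\label{eq:bound}
\exp\Big\{\frac{\ell\beta}2\alpha^2-\frac\beta2|s|^2-\frac12|y|^2\Big\}\le C\,\rme^{-\eta(|x|^2+|y|^2)}
\end{equation}
for some $C,\eta>0$. All other factors grow at most polynomially, so the integral converges absolutely. The bound survives a small complex variation of $\beta$, so the integral is analytic in $\beta$.

Let $w_i$ run over all particles and let $k\ge-1$. The integral of $\sum_i\partial_{w_i}(w_i^{k+1}P\,\omega_{\ell,m})$ vanishes. Indeed, there are no boundary terms, because the integrand vanishes when two like particles meet and has integrable first derivatives there. The $y$-derivatives commute with the inner integral, because $\alpha$ can be kept locally constant. Now use
\begin{equation}
2\sum_{i<j}e_ie_j\frac{w_i^{k+1}-w_j^{k+1}}{w_i-w_j}=\sum_{n=0}^kp_np_{k-n}-(k+1)\sum_ie_i^2w_i^k,
\end{equation}
together with $1-\beta e_i^2=(1-\beta)e_i$, which holds precisely for the charges $1$ and $-K$. The result is the loop equation
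\begin{equation}\label{eq:loop}
\int\omega_{\ell,m}\Big(\beta p_{k+2}+\beta\sum_{n=0}^kp_np_{k-n}+(1-\beta)(k+1)p_k+\sum_{n\ge1}n\,p_{n+k}\frac\partial{\partial p_n}\Big)P=0,
\end{equation}
where the two middle terms are absent for $k=-1$.

Write a nonconstant monomial as $p_{k+2}P$, with $k$ as large as possible. Then \eqref{eq:loop} expresses its integral through integrals of degree lower by two. The coefficients are polynomials in $p_0=\nu$ and $K$. Together with $\BE_\nu[1]=1$, this recursion defines $\BE_\nu$ and proves \eqref{eq:average}. Since it gives $\BE_\nu[p_1]=0$, all odd degrees vanish. The last assertion is the case $\ell=m=0$.
\end{proof}

\paragraph{Relation to Contour Integrals:} For $\ell\beta<1$ our termwise definition gives the asymptotic expansion of an ordinary integral. Truncate the sum over $k$ in \eqref{eq:form}, take $\gs>0$, and fix a small $\epsilon>0$. In the coordinate $\sqrt{\gs}\,w$, place the anti-eigenvalues on $[-\epsilon,\epsilon]$. Order the eigenvalues along the polygon through $-\rmi\epsilon$, $-2\epsilon-\rmi\epsilon$, $-2\epsilon+\rmi\epsilon$ and $\rmi\epsilon$. These disjoint contours are $\bar\CC^\star$ and $\CC^\star+\CC_{\text{res}}$, cut off near the saddle.

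At fixed $y$, slide the vertical side to $\operatorname{Re}x=-1-|y|$. The bound on the right of \eqref{eq:bound} holds on the whole deformed polygon. The cubic remainder of $W$ changes the exponent by $O(\epsilon)(|x|^2+|y|^2)$, which this bound absorbs. The horizontal sides are then exponentially small, and Taylor's formula yields the termwise expansion as $\gs\to0$.

\subsection{From Anti-Eigenvalues to Fractional Fillings}

It remains to find the normalization $M_{\ell,m}$. Without anti-eigenvalues it is given by Mehta's integral \cite{fw07},
\begin{equation}
\int_{s_1<\dots<s_\ell}\prod_{i<j}(s_j-s_i)^{2\beta}\,\rme^{-\frac12|s|^2}\rmd s=(2\pi)^{\ell/2}\prod_{j=1}^\ell\frac{\Gamma(j\beta)}{\Gamma(\beta)}.
\end{equation}
Rescaling $s$ and using the first relation in \eqref{eq:barnes}, we find $M_{\ell,0}=\CM(\ell)$. Anti-eigenvalues are added with the following Dotsenko--Fateev type recursion, which is proved in appendix~\ref{app:gauss}.

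\begin{lemma}\label{lem:gauss}
For $m\ge1$ and $K>\ell+1$,
\begin{equation}\label{eq:recursion}
M_{\ell,m}=\frac{\Gamma(mK-\ell)}{\sqrt{2\pi}\,\Gamma(K)}\,M_{\ell,m-1}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:generic}]
Since $d(\nu+K)-d(\nu)=2\nu+2K-1$, the second relation in \eqref{eq:barnes} gives
\begin{equation}
\frac{\CM(\nu+K)}{\CM(\nu)}=\rme^{\rmi\pi(\nu+K-\frac12)}\,\frac{K^{K-1}\,\Gamma(1+\nu)}{\sqrt{2\pi}\,\Gamma(\beta)^K}.
\end{equation}
Take $K>\ell+1$ irrational and $\nu=\ell-Km$ with $m\geq1$, so that neither value of $\CM$ vanishes. Multiply by \eqref{eq:recursion} and use $\Gamma(-\nu)\Gamma(1+\nu)=-\pi/\sin\pi\nu$ to obtain
\begin{equation}
\frac{M_{\ell,m}/\CM(\nu)}{M_{\ell,m-1}/\CM(\nu+K)}=\frac\kappa{1-\rme^{-2\pi\rmi\nu}}=\frac\kappa{1-q^m}.
\end{equation}
By induction, $M_{\ell,m}=c_m\CM(\ell-Km)$. By analyticity this holds throughout $\ell\beta<1$.

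Now integrate \eqref{eq:local}, applying Lemma~\ref{lem:loop} at each saddle. The terms with odd $k$ drop out. We obtain \eqref{eq:Znu} and \eqref{eq:generic} with
\begin{equation}
f_k=(\BE_{\nu_1}\otimes\dots\otimes\BE_{\nu_S})[P_{2k}].
\end{equation}
These polynomials are determined by their values on $\BZ_{\ge0}^S$. Each term of \eqref{eq:Znu} is entire in $\nu$ and holomorphic in $\beta$ near the positive axis, while $c_m$ is meromorphic. This gives the continuation.
\end{proof}

\subsection{The Onset of Resonance}

As $\beta$ approaches a rational number, several of the charges $\ell-m/\beta$ merge, while the coefficients $c_m$ blow up. The subtracted amplitudes turn out to be difference quotients in $\nu$.

\begin{proof}[Proof of Theorem~\ref{th:resonant}]
The saddles are treated independently, so we suppress their labels. Write $K=r/\bar r+\delta$ and $n=\ell-mr/\bar r$, and let $T$ be the shift $\nu\mapsto\nu-\delta$. The zeros of $G$ show that the right-hand side of \eqref{eq:generic} vanishes when $\ell<0\le m$. Hence \eqref{eq:generic} applies to all terms of \eqref{eq:subtract} with $j\bar r\le m$, and the sum in \eqref{eq:subtract} equals
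\begin{equation}\label{eq:sum}
\sum_{0\le j\le m/\bar r}\tilde c_{j\bar r}\,c_{m-j\bar r}\,T^{m-j\bar r}\,\CZ_\beta(\nu)\Big|_{\nu=n}.
\end{equation}
Gauss' binomial formula \cite{gr04} reads, in our notation,
\begin{equation}
\sum_{i=0}^m\tilde c_i\,c_{m-i}\,X^{m-i}=\kappa^m\prod_{j=0}^{m-1}\frac{X-q^j}{1-q^{j+1}}.
\end{equation}
The number $q_0$ is a primitive $\bar r$-th root of unity. Substituting $X=q_0^kT$ and averaging against $q_0^{-km}$ therefore selects the terms with $\bar r\mid i$. The operator in \eqref{eq:sum} becomes
\begin{equation}\label{eq:operator}
\frac{\kappa^m}{\bar r}\sum_{k=0}^{\bar r-1}q_0^{-km}\prod_{j=0}^{m-1}\frac{q_0^kT-q^j}{1-q^{j+1}}.
\end{equation}

Group the first $\bar rm'$ factors into blocks $\bar ri\le j<\bar r(i+1)$. In each block exactly one numerator and one denominator vanish at $\delta=0$. With $D$ as in \eqref{eq:main}, they are
\begin{align}
q_0^kT-q^{k+\bar ri}&=-2\pi\rmi\,\delta\,q_0^k\,(D+k+\bar ri)+O(\delta^2),\\
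1-q^{\bar r(i+1)}&=-2\pi\rmi\,\delta\,\bar r(i+1)+O(\delta^2).
\end{align}
At $\delta=0$ the other numerators multiply to $\bar rq_0^{-k}$, and the other denominators to $\bar r$. Each block thus preserves the class of functions which are entire in $\nu$ and jointly holomorphic near $\delta=0$. At $\delta=0$ it acts as $(D+k+\bar ri)/(\bar r(i+1))$. The last $m''$ factors of \eqref{eq:operator} have nonvanishing denominators. Applying this to each term of \eqref{eq:Znu} proves that the limit exists and is given by \eqref{eq:Pm}. For $\beta_0=1$ one has $\bar r=q_0=\kappa_0=1$.
\end{proof}

\subsection{Transseries and Their String Equations}

From now on $\beta=1$. Summing the amplitudes only takes the binomial series.

\begin{proof}[Proof of Theorem~\ref{th:bridge}]
We again suppress saddle labels. If $\ell<0\leq m$, then $G(1+\nu)$ has a zero of order $m-\ell>m$ at $\nu=\ell-m$, and so $\CP_m(D)\CZ(\nu)$ vanishes there. We may therefore sum over all $n=\ell-m\in\BZ$ and all $m\geq0$. With $z=u\bar u$,
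\begin{equation}
\sum_{m\ge0}z^m\,\CP_m(D)=(1-z)^{-D}=\rme^{\mu\partial_\nu},
\end{equation}
which is \eqref{eq:zak}. By \eqref{eq:YR}, the right-hand side of \eqref{eq:zak} equals
\begin{equation}\label{eq:reparam}
\frac{G(1+\mu)}{(2\pi)^{\mu/2}}\,Z(\sigma,\bar\sigma),\qquad\sigma=\frac{\Gamma(1+\mu)}{\sqrt{2\pi}}\,u,\qquad\bar\sigma=\frac\mu\sigma.
\end{equation}
Since $\sigma^{\ell-j}\bar\sigma^{m-j}=\sigma^{\ell-m}\mu^{m-j}$, the coefficient of $u^{\ell-m}z^m$ gives \eqref{eq:bridge} and \eqref{eq:C}. The constant $C^{(j)}_{\ell,m}$ only involves the Taylor coefficients through order $\mu^j$ of the first two factors of \eqref{eq:C}. The last assertion then follows from the classical formulae
\begin{equation}\label{eq:taylor}
\frac{\rmd}{\rmd\mu}\log\frac{G(1+\mu)}{(2\pi)^{\mu/2}}=-\frac12-\mu+\mu\,\psi(1+\mu),\qquad\psi(1+\mu)=-\gE-\sum_{k\ge2}\zeta(k)(-\mu)^{k-1},
\end{equation}
where $\psi=\Gamma'/\Gamma$.
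\end{proof}

For the string equations, the idea is that they hold at integer fillings and are polynomial in the fillings at each order.

\begin{proof}[Proof of Theorem~\ref{th:string}]
Give $\tau_{N+j}$ and $\dot\tau_{N+j}$ degree one and weight $j$. The entries of $L$ have degree and weight zero. After clearing denominators, each equation in \eqref{eq:string} is therefore a finite linear combination of products of $h$ factors $\tau_{N+j_i}$ or $\dot\tau_{N+j_i}$. The numbers $h$ and $J=\sum_ij_i$ are the same in all terms, and the coefficients are polynomials in $\gs N$. Bold letters will denote vectors with components $0,\dots,S$. We write $|\bnu|=\sum_a\nu_a$ and $\bnu^2=\sum_a\nu_a^2$.

\paragraph{Integer Fillings:} Let $\mathsf Z(\bnu)$ be the formal small-$\gs$ expansion of the ordinary matrix integral with $\nu_a$ eigenvalues at $\xi_a$. The ribbon-graph expansion \cite{biz80,e16} gives
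\begin{equation}\label{eq:ribbon}
\mathsf Z(\bnu)=\gs^{\bnu^2/2}\,\rme^{\Phi(\bnu)}\prod_{a=0}^SG(1+\nu_a),\qquad\Phi=-\frac1{\gs}\sum_a\nu_aV(\xi_a)+\sum_{k\ge0}\gs^k\Phi_k(\bnu),
\end{equation}
where $\Phi_k$ is a polynomial of degree at most $k+2$. The formula makes sense for complex $\bnu$. It vanishes if some $\nu_a$ is a negative integer, and $\dot{\mathsf Z}=\dot\Phi\,\mathsf Z$.

With indeterminates $\boldsymbol u$, the sum $\tau_N=\sum_{|\bnu|=N}\boldsymbol u^{\bnu}\,\mathsf Z(\bnu)$ over integer vectors is the Hankel determinant of the functional
\begin{equation}
f\mapsto\sum_au_a\int_{\xi_a}\frac{\rmd x}{2\pi}\,f(x)\,\rme^{-V(x)/\gs},
\end{equation}
where $\int_{\xi_a}$ is the formal Gaussian integral at $\xi_a$. These determinants are nonzero, so monic orthogonal polynomials $\pi_N$ exist over the field of fractions. Their recursion matrix is \eqref{eq:L}. Formal Gaussian integrals obey integration by parts, and applying it to $\pi_N^2$ and $\pi_N\pi_{N-1}$ gives \eqref{eq:string}.

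\paragraph{Complex Fillings:} Fix $\bk\in\BZ^{S+1}$ with $|\bk|=J$. Take $\bnu$ with large positive integer entries, put $N=|\bnu|$, and extract the coefficient of $\boldsymbol u^{h\bnu+\bk}$ from the cleared equation. Each product becomes
\begin{equation}\label{eq:coefficient}
\sum_{\substack{\bn_1+\dots+\bn_h=\bk\\ |\bn_i|=j_i}}\ \prod_{i=1}^h\mathsf Z(\bnu+\bn_i),
\end{equation}
with some factors dotted. Divide by the common factor $\mathsf Z(\bnu)^h\,\gs^{\bk\cdot\bnu}\,\rme^{\bk\cdot\nabla\Phi(\bnu)}\prod_a\Gamma(1+\nu_a)^{k_a}$. Then the $i$-th factor is replaced by
\begin{equation}\label{eq:reduced}
\gs^{\bn_i^2/2}\prod_{a=0}^SR_{n_{i,a}}(\nu_a)\,\exp\big\{\Phi(\bnu+\bn_i)-\Phi(\bnu)-\bn_i\cdot\nabla\Phi(\bnu)\big\},
\end{equation}
multiplied by $\dot\Phi(\bnu+\bn_i)$ if it is dotted.

The exponential in \eqref{eq:reduced} is a power series in $\gs$, whose $k$-th coefficient is a polynomial in $\bnu$ of degree at most $k$. Because of the first factor, only finitely many $\bn_i$ contribute at each order in $\gs$. Each order of the equation is thus a polynomial identity in $\bnu$. It holds at all large integers, hence for all complex $\bnu$.

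\paragraph{The 't~Hooft Limit:} Substitute $\nu_0=t_0/\gs$, keeping $\nu_a=\mu_a$ fixed for $a\ge1$. This only relabels the monomials $\gs^i\nu_0^j$. The polynomial $R_n$ has degree $n(n-1)/2$ for every $n\in\BZ$, so $\gs^{n^2/2}R_n(t_0/\gs)=O(\gs^{n/2})$. The exponential in \eqref{eq:reduced} is $O(1)$, and $\dot\Phi=O(1/\gs)$. Since $\sum_in_{i,0}=k_0$, a summand now has order at least
\begin{equation}
\frac12\sum_{i=1}^h\sum_{a\ge1}n_{i,a}^2+\frac{k_0}2-h
\end{equation}
in $\gs$. The components $n_{i,0}$ are fixed by the others, so once more each order receives finitely many terms. The identities therefore hold order by order at fixed $t_0$. Their coefficients are convergent series in $t_0$, because ribbon-graph sums of fixed topology converge for small 't~Hooft coupling \cite{e16}. We may then set $t_0=t-\gs\sum_a\mu_a$, re-expand, and restore the common factor. In doing so we replace $G(1+\nu_0)$ and $\Gamma(1+\nu_0)$ by their Stirling series, which obey the same shift relations.

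In this expansion, with matching branches of the logarithms,
\begin{equation}\label{eq:identify}
\mathsf Z\Big(\frac t{\gs}-\sum_{a\ge1}\nu_a,\,\nu_1,\dots,\nu_S\Big)=\CZ_{\text{p}}(t)\,\CZ(\nu).
\end{equation}
To see this for $\nu\in\BZ^S_{\geq0}$, integrate first over the eigenvalues at $\xi_0$. This produces \eqref{eq:integrand}, with its coefficients expanded at small $t$. The remaining formal Gaussian integral is unchanged when its center is moved from $\xi_a$ to $x_a^\star=\xi_a+O(t)$. For complex $\nu$, remove $\prod_{a\ge1}G(1+\nu_a)$ from both sides. Their logarithms then have coefficients polynomial in $\nu$, and the equality extends.

By \eqref{eq:identify}, the sums \eqref{eq:coefficient} are exactly those which appear as coefficients of the powers of $u$ when $\tau=\CZ_{\text{p}}\sum_nu^n\CZ(\mu+n)$ is inserted in the cleared equations. These equations hence hold for every constant $\mu$ near zero, and for the Taylor series in $\mu$. By \eqref{eq:reparam}, they hold for both series in the theorem. Both have constant term $\CZ_{\text{p}}$, so the denominators can be restored. Finally, identities between coefficients persist under analytic continuation.
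\end{proof}

\section{Examples and Checks}\label{sec:examples}

\subsection{Hermitian Models with One Occupied Saddle}

For a single saddle, the multi-instanton formula of \cite{msw08,mss22} gives
\begin{equation}\label{eq:Lambda}
\CY(\nu)=\rme^{-\nu A/\gs}\,\Lambda^{\nu^2/2}\,\big(1+O(\gs)\big),\qquad\Lambda=\frac{\gs\,(b_+-b_-)^2}{16\,W''(x^\star)\,(x^\star-b_-)^2(x^\star-b_+)^2}.
\end{equation}
We take $\gs>0$ and a real local maximum $x^\star>b_+$, so that \eqref{eq:M} fixes $\arg\Lambda=\pi$.

\paragraph{The Backward Edge:} Near $\nu=-m$, the leading term of $G(1+\nu)$ is $(-1)^{m(m-1)/2}G(1+m)\,(\nu+m)^m$. All derivatives in \eqref{eq:main} must act on this zero, and
\begin{equation}
\CZ^{(0|m)}=\frac{G(1+m)}{(2\pi)^{m/2}}\,\rme^{mA/\gs}\,|\Lambda|^{m^2/2}\,\big(1+O(\gs)\big).
\end{equation}
This is the result of \cite{mss22}.

\paragraph{One Anti-Eigenvalue:} For every $\ell\ge1$, equations \eqref{eq:main} and \eqref{eq:taylor} give
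\begin{equation}\label{eq:l1}
\CZ^{(\ell|1)}=\frac\rmi{2\pi}\Big\{\frac A{\gs}+\frac12+(\ell-1)\big(1-\psi(\ell)-\log\Lambda\big)+O(\gs)\Big\}\,\CZ^{(\ell-1|0)}.
\end{equation}
In particular,
\begin{equation}\label{eq:21}
\CZ^{(2|1)}-\CZ^{(1|0)}\CZ^{(1|1)}=\frac\rmi{2\pi}\big(\gE-\log\Lambda+O(\gs)\big)\,\CZ^{(1|0)}.
\end{equation}
This is the $(2|1)$ formula of \cite{mss22}, now with a definite branch of the logarithm.

\paragraph{The $(1|1)$ Sector to All Orders:} Here the principal value exists, and the two prescriptions can be compared directly. Let $P(0)=0$ and $\beta<1$, and move the $x$-contour in $\int P\omega_{1,1}$ to the imaginary axis. The residue picked up for $y<0$ is proportional to the $y$-derivative of $(P\rme^{\beta p_2/2})|_{x=y}$, so it integrates to zero. What remains converges absolutely, also at $\beta=1$. Letting $\beta\to1$ in \eqref{eq:average} gives
\begin{equation}
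\int_{\rmi\mathbb R\times\mathbb R}P\,\omega_{1,1}=D\,\BE_\nu[P]\big|_{\nu=0}.
\end{equation}
With $\phi=-W/\gs+\sum_k\gs^kB_{k,1}$, formula \eqref{eq:main} therefore becomes
\begin{equation}\label{eq:11}
\CZ^{(1|1)}=\frac\rmi{4\pi}+\frac{\phi(x^\star)}{2\pi\rmi}+\sum_{k\ge1}\gs^k\int_{\rmi\mathbb R\times\mathbb R}P_{2k}\big|_{\nu=0}\,\omega_{1,1}.
\end{equation}
The first term is an additive constant in the free energy. The residue of $\CI$ on the diagonal is $\phi'$, so the second term is the contribution of $\CC_{\text{res}}$, computed with the primitive $\phi$. The sum is the saddle contribution. Its first term is
\begin{equation}
-\frac{\rmi\gs}{48\pi}\Big\{\frac{(W''')^2-W''\,W''''}{(W'')^3}+\frac{3\,(b_+-b_-)^2}{W''\,(x^\star-b_-)^2(x^\star-b_+)^2}\Big\},
\end{equation}
with derivatives taken at $x^\star$, again as in \cite{mss22}.

\paragraph{The $(2|2)$ Sector:} This is the sector whose principal value diverges. From $\CP_2=\frac12(D^2+D)$ we find
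\begin{equation}\label{eq:22}
\CZ^{(2|2)}=\frac12\big(\CZ^{(1|1)}\big)^2+\frac12\,\CZ^{(1|1)}+\frac{1+\gE-\log\Lambda}{8\pi^2}+O(\gs).
\end{equation}

\subsection{Painlev\'e~I Data}

We end by comparing with data in \cite{mss22} which were obtained there without evaluating a mixed integral. In the Painlev\'e~I conventions of that paper the expansion parameter is called $x$, and
\begin{equation}
A=\frac{8\sqrt3}5,\qquad\Lambda=-\frac x{96\sqrt3},\qquad\mu=-\frac2{\sqrt3}\,\sigma_1\sigma_2.
\end{equation}

\paragraph{The Subtraction:} In appendix~B of \cite{mss22}, the leading backward discontinuity of the free-energy sector $F^{(1,0)}$ is proportional to $F^{(1,1)}-1/\sqrt3$. The constant was guessed there from eleven numerical digits. This combination equals $\frac2{\sqrt3}\big(\frac Ax-\frac12\big)+O(x)$. Under $x\mapsto-x$ it becomes proportional to $\frac Ax+\frac12$, which is what \eqref{eq:l1} gives for $\ell=1$.

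\paragraph{The Branch:} The constant in \eqref{eq:21} is $\gE+\log(96\sqrt3)-\rmi\pi$. The two-step Borel residue $\mathsf S_{(0,1)\to(1,0)}$, assembled from the Stokes vectors listed in \cite{mss22}, is proportional to this same combination. There the term $-\rmi\pi$ comes from the vector $\boldsymbol S_{(1,-1)}$, which required a separate consistency argument.

\paragraph{Higher Sectors:} The factor $\Lambda^{\mu^2/2}$ in \eqref{eq:transseries} produces the known term $\frac23\sigma_1^2\sigma_2^2\log x$ of the free energy. Next, by the genus expansion, the order-$x$ term of $\log\CY$ is an odd cubic $a_3\nu^3+a_1\nu$. The tabulated coefficients of $F^{(1,0)}$ and $F^{(1,1)}$ require
\begin{equation}
-\frac{a_3+a_1}{12}=\frac{37}{768\sqrt3},\qquad-\frac{2a_1}{\sqrt3}-\frac1{144}=\frac5{96},
\end{equation}
so that $a_3=-47/(96\sqrt3)$. The logarithm of \eqref{eq:transseries} then gives, for the non-logarithmic coefficient of $x^{3/2}$ in $F^{(2,1)}$,
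\begin{equation}
\frac{a_3}{2\sqrt3}-\frac1{1728}=-\frac{71}{864}.
\end{equation}
This is the value obtained from the differential equation. It lies one order beyond the $(2|1)$ integral computed in \cite{mss22}.

\appendix

\section{On the Gaussian Integral with Two Charges}\label{app:gauss}

We prove Lemma~\ref{lem:gauss} by computing one average in two ways. Let $m\ge1$ and $K>\ell+1$, so that $\nu=\ell-Km<-1$. With principal branches, consider
\begin{equation}
\chi(z)=\prod_{i=1}^\ell(z-x_i)\prod_{j=1}^m(z-y_j)^{-K}=z^\nu\exp\Big\{-\sum_{n\ge1}\frac{p_n}{nz^n}\Big\}=\sum_{k\ge0}h_k\,z^{\nu-k}.
\end{equation}
The expansions hold for $\operatorname{Re}z>R$, where $R$ is the largest modulus of a particle. The $h_k$ are universal polynomials in $p_1,p_2,\dots$. For $v>0$ define
\begin{equation}\label{eq:F}
F(v)=\int\frac{\rmd z}{2\pi\rmi}\,\rme^{vz}\chi(z)=\sum_{k\ge0}h_k\,\frac{v^{k-\nu-1}}{\Gamma(k-\nu)},
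\end{equation}
where the integral runs upwards along any vertical line to the right of $y_m$.

\paragraph{Exact Evaluation:} Consider for a moment $n$ eigenvalues and no anti-eigenvalues, and let $\bar\chi$ be the average of $\chi$. Integrating $\sum_i\partial_{x_i}\big(\omega_{n,0}\,\chi/(z-x_i)\big)$ gives Hermite's equation $\bar\chi''+z\bar\chi'=n\bar\chi$. Hence $\BE_n[h_{2j}]=n(n-1)\cdots(n-2j+1)/(2^jj!)$. By Lemma~\ref{lem:loop} both sides are polynomials in $n$, so
\begin{equation}
\BE_\nu[h_{2j}]=\frac{\Gamma(2j-\nu)}{2^jj!\,\Gamma(-\nu)},\qquad\BE_\nu[h_{2j+1}]=0.
\end{equation}
Cauchy's estimate gives $|h_k|\le C(2R)^k$. At fixed $v$ the series \eqref{eq:F} is thus dominated by a multiple of $\rme^{2vR}$, and by \eqref{eq:bound} it may be integrated term by term. The result is
\begin{equation}\label{eq:exact}
v^{\nu+1}\,\rme^{-v^2/2}\int F(v)\,\omega_{\ell,m}=\frac{M_{\ell,m}}{\Gamma(-\nu)}.
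\end{equation}

\paragraph{Evaluation at Large $v$:} For large $v$ the last anti-eigenvalue is pulled far to the right. Set $y_m=v+\hat y$ and $z=y_m+\theta/v$, with $\operatorname{Re}\theta=1$. Since $F$ is a polynomial in the $x_i$, we are free to choose
\begin{equation}
\alpha=-1-\big(\hat y^2+y_1^2+\dots+y_{m-1}^2\big)^{1/2},
\end{equation}
which is independent of $v$ and at most $y_1-1$. The left-hand side of \eqref{eq:exact} becomes
\begin{equation}\label{eq:large}
\int\frac{\rmd\hat y}{2\pi}\,\rme^{-\hat y^2/2}\int\omega_{\ell,m-1}\int\frac{\rmd\theta}{2\pi\rmi}\,\frac{\rme^\theta}{\theta^K}\,\prod_{i=1}^\ell\frac{v\,(z-x_i)}{(y_m-x_i)^2}\,\prod_{j<m}\frac{(y_m-y_j)^{2K}}{v^K(z-y_j)^K},
\end{equation}
restricted to $y_{m-1}<v+\hat y$ when $m>1$. As $v\to\infty$ the restriction disappears, and every factor in the two products tends to one.

To dominate the integrand, let $v\ge1$. From $|y_m-x_i|\ge1$ we get
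\begin{equation}
|z-x_i|\le(1+|\theta|)\,|y_m-x_i|,\qquad v\le(1+|\hat y-x_i|)\,|y_m-x_i|.
\end{equation}
The $i$-th factor of the first product is thus bounded by $(1+|\theta|)(1+|\hat y-x_i|)$. Since $|z-y_j|\ge y_m-y_j$, the $j$-th factor of the second is bounded by $(1+|\hat y-y_j|)^K$. The function $|\theta|^{-K}(1+|\theta|)^\ell$ is integrable because $K>\ell+1$. The other integrals are controlled by \eqref{eq:bound}, with $\hat y$ in place of $y_m$.

By dominated convergence, and because the $\theta$-integral of $\rme^\theta\theta^{-K}$ is $2\pi\rmi/\Gamma(K)$, the expression \eqref{eq:large} tends to $M_{\ell,m-1}/(\sqrt{2\pi}\,\Gamma(K))$. Comparison with \eqref{eq:exact} proves \eqref{eq:recursion}.\qed

\end{document}
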